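\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\BOS}{\texttt{BOS}}
\newcommand{\Loss}{\mathcal{L}}

\title{Three Averages Force an Attention Sink:\\ A Short Proof for the Trigger-Conditional Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a softmax attention layer must average its context when it meets a trigger token and output zero elsewhere. \citet{ranmilo} proved that, as its error vanishes, every non-trigger position must put almost all of its attention on the first token. How little is needed to see this? We show that it is enough to compare three weighted averages of real numbers. The comparison gives an explicit bound: worst-case error $\eta$ forces attention at least $1-8\eta$ on the first token, on every admissible input, whatever the length, dimension and content distribution. The proof treats positions before and after the trigger together, and it uses neither measure theory nor a rank argument. A change of one sign yields the multi-layer theorem at each fixed depth.
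\end{abstract}

\section{Introduction}

An \emph{attention sink} is a position, usually the beginning-of-sequence (\BOS) token, that draws much of a head's attention regardless of the text \citep{xiao,gu}. Some heads in trained language models rest on the sink until a particular kind of input activates them \citep{guo,barbero}.

Could such a head stay silent in some other way? \citet{ranmilo} formulated a trigger-conditional task and proved that a single softmax layer has no other way to solve it. Two alternatives have to be excluded: the head might attend to tokens with tiny value vectors, or to tokens whose value vectors cancel. The original proof uses two auxiliary theorems and seven lemmas. \citet{sukenik} later gave a second derivation, from a geometric criterion for sinks.

We exclude both alternatives with one observation: \emph{if inserting a term raises a weighted average, that term is at least the new average}. Measured in a suitable fixed direction, the targets on three short prefixes are $0$, $1$ and $2$. The first rise comes from inserting a trigger and the second from inserting an ordinary token. So in this direction every token other than \BOS{} has value at least about $1$, while \BOS{} has value about $0$. An average of these values can be near zero only if almost all its weight is on \BOS.

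The paper makes two contributions:
\begin{enumerate}
\item We give a short, direct proof of the single-layer theorem of \citet{ranmilo}, with an absolute constant and no assumption on the content distribution (Theorem~\ref{thm:main}).
\item We prove the multi-layer theorem from the same three prefixes (Theorem~\ref{thm:multi}).
\end{enumerate}
Appendix~\ref{app:main} is the entire proof of the main theorem and relies on no other result.

\section{Earlier Proofs Control the Value Map as a Vector-Valued Map}\label{sec:earlier}

Write $V$ for the combined value and output matrix. \citet{ranmilo} argues by contradiction along a sequence of models. If a sink fails before the trigger, pigeonholing gives a set of tokens of positive probability that $V$ nearly annihilates. A Fubini argument finds well-separated pairs in this set, and an orthogonal projection shows that the model cannot average both members of a pair correctly. Positions after the trigger need a second argument, which bounds the attention on the trigger and then moves it to the end of the sequence. We keep three ideas from that paper: reading the \BOS{} value off position~1, testing the model on short prefixes, and comparing softmax before and after a key is inserted.

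\citet{sukenik} show that an exactly silent head must use a sink when the \BOS{} value is zero, the inputs lie in a strict half-space, and the outputs span a space of the same dimension as the inputs. In an appendix they recover Ran-Milo's theorem, already with a conclusion valid on the whole support. The third step of that derivation pairs the \emph{input} mixture $u=\sum_{k\ge2}\alpha_{i,k}x^{(k)}$ with $e_2+e_3$ to get $\|u\|_2\ge(1-\alpha_{i,1})/\sqrt2$, and notes that $\|Vu\|_2\le2\eta$. To combine these bounds, one must first establish that $V$ cannot shrink $u$ too much.

The use of a half-space to prevent cancellation is theirs. Our change is to find a half-space for the \emph{values} directly, by weighting the two indicator coordinates unequally so that the targets increase. The preliminary analysis of $V$ then disappears: we only ever look at one fixed linear combination of two of its rows. Appendix~\ref{app:related} lists further related work.

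\section{Theory and Results}

Sections~\ref{sec:notation}--\ref{sec:model} recall the setting of \citet{ranmilo}, and Section~\ref{sec:result} states the results.

\subsection{Notation and Setup}\label{sec:notation}

Fix a length $L\ge3$, a dimension $n\ge3$ and a probability distribution $\mathcal P$ on $\mathbb R$. An input is a sequence $\mathbf x=(x^{(1)},\dots,x^{(L)})$ of column vectors in $\mathbb R^n$. The standard basis is $e_1,\dots,e_n$.

\subsection{Task Definition}

\subsubsection{Input Distribution}

A \emph{content vector} is a vector $c\in\mathbb R^n$ with $c_1=c_2=c_3=0$ whose other coordinates lie in the support of $\mathcal P$. There are three kinds of token:
\begin{itemize}
\item the \textbf{\BOS{} token} $b=e_1$;
\item \textbf{trigger tokens} $e_2+c$, with $c$ a content vector;
\item \textbf{ordinary tokens} $e_3+c$, with $c$ a content vector.
\end{itemize}
An input is \emph{admissible} if it has $b$ at position~1, a trigger token at one position $j\ge2$, and ordinary tokens elsewhere. The distribution $\mathcal D$ draws $j$ uniformly from $\{2,\dots,L\}$ and all content coordinates independently from $\mathcal P$. Its support is exactly the set of admissible inputs.

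\subsubsection{Target Output}

The targets are $y^{(j)}=\frac1{j-1}\sum_{k=2}^{j}x^{(k)}$ and $y^{(i)}=0$ for $i\ne j$.

\subsubsection{Loss Function}

Error is measured in the worst case:
\[
\Loss(f)=\sup_{\mathbf x\text{ admissible}}\ \max_{1\le i\le L}\big\|f(\mathbf x)^{(i)}-y^{(i)}\big\|_2 .
\]

\subsection{Model Architecture}\label{sec:model}

\paragraph{Softmax Attention.}
A layer has parameters $W_Q,W_K,W_V,W_O\in\mathbb R^{n\times n}$. With $V=W_OW_V$ and the score $s(q,u)=q^\top W_QW_K^\top u$, it computes
\[
f(\mathbf x)^{(i)}=\sum_{k\le i}\alpha_{i,k}Vx^{(k)},
\qquad
\alpha_{i,k}=\frac{\exp s(x^{(i)},x^{(k)})}{\sum_{\ell\le i}\exp s(x^{(i)},x^{(\ell)})}.
\]

\paragraph{Multi-Layer Attention.}
A model of depth $D$ composes $D$ such layers, and $\alpha^{(d)}_{i,k}$ denotes the weights in layer $d$. At any depth, the output at position $i$ depends only on the first $i$ tokens. We call it the \emph{output on} that prefix. A bound on the loss applies to the output on every prefix of an admissible input.

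\subsection{Main Result}\label{sec:result}

\begin{theorem}[Single-Layer Sink Bound]\label{thm:main}
Let $f$ be a single-layer softmax model with $\Loss(f)\le\eta$. On every admissible input, every non-trigger position $i\neq j$ satisfies
\[
\alpha_{i,1}\ge1-8\eta .
\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
Measure vectors by $\varphi(u)=u_2+3u_3$. For a trigger token $t$ and an ordinary token $z$, the targets on $(b)$, $(b,t)$ and $(b,z,t)$ measure $0$, $1$ and $2$. Each output is the previous weighted average with one term inserted, so $\varphi(Vt)$ and $\varphi(Vz)$ are at least $1-4\eta$. A zero target then leaves room for at most $8\eta$ of attention outside \BOS.
\end{proof}

Theorem~1 of \citet{ranmilo} takes $\varepsilon,\delta>0$, $L\ge4$, $n\ge5$ and a distribution $\mathcal P$ with bounded density. It asserts that for some $\eta>0$, any single-layer model of loss at most $\eta$ has, with probability at least $1-\delta$, weight $\alpha_{i,1}\ge1-\varepsilon$ at all $i\ne j$. Theorem~\ref{thm:main} gives this with $\eta=\varepsilon/8$ and probability one. A footnote to the original theorem concerns other monotone attention rules; Appendix~\ref{app:general} covers them.

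\begin{theorem}[Multi-Layer Sink Bound]\label{thm:multi}
Let $f$ be a softmax model of depth $D$ with $\Loss(f)\le\eta$. On every admissible input with $j\ge3$,
\[
\prod_{d=1}^{D}\big(1-\alpha^{(d)}_{2,1}\big)\le8\eta .
\]
In particular, some layer $d$ has $\alpha^{(d)}_{2,1}\ge1-(8\eta)^{1/D}$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:multi})]
Each output is still a convex combination of token values. Under $u\mapsto-u_2+3u_3$ the three targets measure $0$, $-1$ and $1$. The trigger therefore has negative value, and only the ordinary token can account for the third output. Its coefficient at position~2 must then be small, and that coefficient is the product above.
\end{proof}

Taking $\eta=\varepsilon^D/8$ gives Theorem~2 of \citet{ranmilo} at each fixed depth. The statement there does not list $D$ among the parameters on which $\eta$ depends, but its proof fixes $D$. Appendix~\ref{app:depth} shows that this dependence is unavoidable.

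\section{Conclusions and Practical Implications}

The loss of a single layer bounds, by a fixed multiple, the attention that any non-trigger position spends outside \BOS. An intervention that stays within this model class and lowers one such \BOS{} weight to $1-\varepsilon$ must leave worst-case error at least $\varepsilon/8$.

The proof uses accuracy only in the single output direction $\varphi$. Reproducing the content is therefore not what forces the sink. Even a head with a rank-one value map needs a sink if it is to get that one number right.

\section{Limitations}

We work in the original model, which has a worst-case loss, one head per layer, no positional encodings and no residual connections. The single-layer argument needs the score of a query--key pair to stay the same when a token is inserted, whereas the criterion of \citet{sukenik} accommodates positional embeddings. Like the original multi-layer result, Theorem~\ref{thm:multi} does not identify the layer that holds the sink. We prove it only for attention rows that sum to one.

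\begin{thebibliography}{9}

\bibitem[Barbero et~al.(2025)]{barbero}
F.~Barbero, \'A.~Arroyo, X.~Gu, C.~Perivolaropoulos, M.~Bronstein, P.~Veli\v{c}kovi\'c, and R.~Pascanu. 2025.
Why do LLMs attend to the first token? arXiv:2504.02732.

\bibitem[Bondarenko et~al.(2023)]{bondarenko}
Y.~Bondarenko, M.~Nagel, and T.~Blankevoort. 2023.
Quantizable Transformers: Removing outliers by helping attention heads do nothing. In \emph{NeurIPS}.

\bibitem[Fesser et~al.(2026)]{fesser}
L.~Fesser, M.~Jacobs, T.~Fel, A.~Keller, and S.~Kakade. 2026.
A unifying view of attention sinks: From mechanisms to architectural interventions. arXiv:2606.08105.

\bibitem[Gu et~al.(2025)]{gu}
X.~Gu, T.~Pang, C.~Du, Q.~Liu, F.~Zhang, C.~Du, Y.~Wang, and M.~Lin. 2025.
When attention sink emerges in language models: An empirical view. In \emph{ICLR}.

\bibitem[Guo et~al.(2024)]{guo}
T.~Guo, D.~Pai, Y.~Bai, J.~Jiao, M.~I. Jordan, and S.~Mei. 2024.
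Active-dormant attention heads: Mechanistically demystifying extreme-token phenomena in LLMs. arXiv:2410.13835.

\bibitem[Ran-Milo(2026)]{ranmilo}
Y.~Ran-Milo. 2026.
Attention sinks are provably necessary in softmax Transformers: Evidence from trigger-conditional tasks. In \emph{Proceedings of ACL (Volume 2: Short Papers)}, pages 70--89. arXiv:2603.11487.

\bibitem[S\'uken\'ik et~al.(2026)]{sukenik}
P.~S\'uken\'ik, C.~L\'opez Amado, C.~H. Lampert, and M.~Mondelli. 2026.
Sink vs.\ diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453.

\bibitem[Xiao et~al.(2024)]{xiao}
G.~Xiao, Y.~Tian, B.~Chen, S.~Han, and M.~Lewis. 2024.
Efficient streaming language models with attention sinks. In \emph{ICLR}.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\varphi(u)=u_2+3u_3$, $v(u)=\varphi(Vu)$ and $\rho=4\eta$. Since $|\varphi(u)|\le4\|u\|_2$, each output is within $\rho$ of its target after applying $\varphi$. We may assume $\rho<1/2$, as otherwise $1-8\eta\le0$.

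\medskip\noindent\textbf{Step 1: Every non-\BOS{} token has $v\ge1-\rho$.}
Take any trigger token $t$ and any ordinary token $z$. Each of $(b)$, $(b,t)$ and $(b,z,t)$ is a prefix of an admissible input. Let $m_0,m_1,m_2$ be the outputs on them after applying $\varphi$. The targets $0$, $t$, $(z+t)/2$ are sent by $\varphi$ to $0,1,2$. Hence $|m_r-r|\le\rho$ for $r=0,1,2$, and so
\[
m_0<m_1<m_2 .
\]
The last two prefixes have the same query $t$. With $w_u=\exp s(t,u)>0$, the definition of the layer gives
\[
m_0=v(b),\qquad
m_1=\frac{w_b\,m_0+w_t\,v(t)}{w_b+w_t},\qquad
m_2=\frac{(w_b+w_t)\,m_1+w_z\,v(z)}{w_b+w_t+w_z}.
\]
Thus $m_1$ lies between $m_0$ and $v(t)$, and $m_2$ lies between $m_1$ and $v(z)$. As the $m_r$ increase, $v(t)\ge m_1$ and $v(z)\ge m_2$. Both are therefore at least $1-\rho$.

\medskip\noindent\textbf{Step 2: A zero target forces the sink.}
At a position $i\ne j$ of any admissible input, the target is zero. Using $v(b)=m_0\ge-\rho$ and Step~1,
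\[
\rho\;\ge\;\sum_{k\le i}\alpha_{i,k}\,v(x^{(k)})
\;\ge\;-\rho\,\alpha_{i,1}+(1-\rho)(1-\alpha_{i,1})
\;=\;1-\alpha_{i,1}-\rho .
\]
Hence $\alpha_{i,1}\ge1-2\rho=1-8\eta$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\noindent\textbf{Step 1: Unrolling the layers.}
This step follows \citet{ranmilo}. Let $V^{(d)}$ be the value map of layer $d$, and put $V=V^{(D)}\cdots V^{(1)}$. Each layer takes convex combinations and applies a linear map. By induction, $f(\mathbf x)^{(i)}$ is a convex combination of $Vx^{(1)},\dots,Vx^{(i)}$. Position~1 never involves $x^{(2)}$, so layer $d$ multiplies the coefficient of that token at position~2 by $\alpha^{(d)}_{2,2}=1-\alpha^{(d)}_{2,1}$. Thus
\begin{equation}\label{eq:unroll}
f(\mathbf x)^{(2)}=(1-p)\,Vb+p\,Vx^{(2)},\qquad p=\prod_{d=1}^D\big(1-\alpha^{(d)}_{2,1}\big).
\end{equation}

\medskip\noindent\textbf{Step 2: Ordinary tokens have large value.}
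Put $\psi(u)=-u_2+3u_3$, $v(u)=\psi(Vu)$ and $\rho=4\eta$. Since $p\le1$, we may assume $\rho<1/2$. Take a trigger token $t$ and an ordinary token $z$. After applying $\psi$, the outputs on $(b)$, $(b,t)$ and $(b,z,t)$ are within $\rho$ of $0$, $-1$ and $1$.

The first gives $|v(b)|\le\rho$. The second is a convex combination of $v(b)$ and $v(t)$ that is less than $-\rho$, so $v(t)<0$. The third is a convex combination of $v(b)$, $v(z)$ and $v(t)$ that is at least $1-\rho$. Both $v(b)$ and $v(t)$ are less than $1-\rho$, so $v(z)\ge1-\rho$.

\medskip\noindent\textbf{Step 3: Position 2.}
If $j\ge3$, then $x^{(2)}$ is ordinary and $y^{(2)}=0$. Applying $\psi$ to \eqref{eq:unroll} gives $\rho\ge-(1-p)\rho+p(1-\rho)=p-\rho$, so $p\le8\eta$. The smallest of the $D$ factors of $p$ is then at most $(8\eta)^{1/D}$. \qed

\section{Other Monotone Attention Rules}\label{app:general}

\citet{ranmilo} remarks that softmax may be replaced by a rule with two properties: each row of weights sums to at least some $c>0$, and inserting a key never increases the weight of an existing key. That paper's proof also uses that the weights lie in $[0,1]$, and we make this assumption explicit.

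\begin{proposition}
Consider a single causal layer whose weights lie in $[0,1]$ and have these two properties. If $\Loss(f)\le\eta\le c/32$, then on every admissible input and for all $i\neq j$,
\[
\sum_{k=2}^{i}\alpha_{i,k}\le\frac{16\eta}{c},
\qquad\text{and hence}\qquad
\alpha_{i,1}\ge c-\frac{16\eta}{c}.
\]
\end{proposition}

\begin{proof}
Take $\varphi$, $v$, $t$ and $z$ as in Appendix~\ref{app:main}, and put $\rho=4\eta/c\le1/8$. Since $c\le\alpha_{1,1}\le1$, all errors under $\varphi$ are at most $\rho$, and position~1 gives $|v(b)|\le\rho$.

On $(b,t)$, the contribution $\alpha_{2,2}v(t)$ of the trigger therefore lies in $[1-2\rho,\,1+2\rho]$, so $v(t)\ge1/2$. Inserting $z$ cannot increase this contribution. On $(b,z,t)$, then, the token $z$ contributes at least $(2-\rho)-\rho-(1+2\rho)\ge1/2$, so $v(z)\ge1/2$. At a non-trigger position we obtain $\rho\ge-\rho+\frac12\sum_{k=2}^i\alpha_{i,k}$, which is the claim.
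\end{proof}

For $c=1$ this is again a sink of mass $1-O(\eta)$. For $c<1$ the limit $c$ cannot be raised, since multiplying softmax weights by $c$ and dividing $V$ by $c$ leaves the outputs unchanged.

\section{The Threshold Must Depend on Depth}\label{app:depth}

\begin{proposition}
Suppose $\mathcal P$ has bounded support. For each $\eta>0$ there is a multi-layer softmax model of loss at most $\eta$ such that $\alpha^{(d)}_{i,1}\le1/2$ for all layers $d$, all admissible inputs with $j\ge3$, and all $i\notin\{1,j\}$.
\end{proposition}

\begin{proof}
Fix $D$, and for now let every value map be the identity. Use the score $s(q,u)=-Mq_2u_1$ in layer~1 and $s(q,u)=M(q_2-2Lq_1)u_2$ in later layers. The state $h_i^{(d)}$ at position $i$ after layer $d$ is a convex combination of $x^{(1)},\dots,x^{(i)}$. Its second coordinate lies in $[0,1]$ and vanishes for $i<j$. Its total coefficient on non-\BOS{} tokens is $r_i^{(d)}=1-(h_i^{(d)})_1$. We claim that as $M\to\infty$, uniformly over admissible inputs,
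\[
h_j^{(d)}=y^{(j)}+o(1),\qquad r_i^{(d)}\le(1-1/L)^d+o(1)\quad(i\ne j).
\]

In layer~1 the trigger gives weight $o(1)$ to \BOS{} and equal weights to the other keys, while all other positions attend uniformly. This is the case $d=1$.

Suppose the claim holds before some later layer. At the trigger, $q_2-2Lq_1\to1/(j-1)$, so the score on itself tends to infinity and all its other scores are zero. Its state thus changes by $o(1)$. At $i\ne j$ we have $q_1\ge1/L-o(1)$, so $q_2-2Lq_1\le-1+o(1)$. Hence \BOS{} has a maximal score and weight at least $1/L$, while the trigger, if visible, has weight $o(1)$. Since $r_1^{(d)}=0$ for all $d$, the claim follows for this layer.

Now replace the last value map by $I-e_1e_1^\top$. This changes no attention weight and fixes $y^{(j)}$. If $R$ bounds the token norms, the loss is at most $R(1-1/L)^D+o(1)$, which is below $\eta$ once $D$ and then $M$ are large. Finally, if $j\ge3$ and $i\notin\{1,j\}$, then position $i$ gives score zero to both positions 1 and~2 in every layer. So $\alpha^{(d)}_{i,1}\le1/2$.
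\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Sinks as a way of doing nothing.}
\citet{xiao} named the phenomenon, and \citet{gu} studied when it emerges in training. \citet{bondarenko} described heads that avoid updating the residual stream by attending to tokens of small value. \citet{guo} and \citet{barbero} exhibited heads that alternate between this state and an active one.

\paragraph{Necessity results.}
The closest works are \citet{ranmilo} and \citet{sukenik}, discussed in Section~\ref{sec:earlier}. The former also solves the task exactly, without a sink, using ReLU attention. Step~2 of Appendix~\ref{app:main} does not apply there because the weights may all vanish. \citet{fesser} analyze a complementary implication: a silent head that already concentrates on a sink must give that token a small value.

\end{document}
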